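\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\as}{\operatorname{as}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\id}{{\rm id}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\title[The Shape Tensor Distance as an Error Estimator]
{The $L^p$ Distance of the Shape Tensor as a Reliable Error Estimator near Nondegenerate Stationary Shapes}
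\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hetzel and Starke \cite{HetSta} measure the stationarity of a shape by the $L^p$ distance $\eta_p$ of its shape tensor to an affine space of equilibrated tensors. It is shown here that $\eta_p$ also bounds the error of the shape itself, with constants that do not depend on the geometry of the approximating domain. The setting is a Poisson-constrained shape functional $J$ in any dimension $d\ge2$, with or without a volume constraint, and a smooth stationary shape $\Omega_*$ with nondegenerate shape Hessian. State and adjoint are assumed to have no zeros in $\Omega_*$ and nonzero normal derivatives on $\partial\Omega_*$. For $1<p\le 2$ we prove
\[
|\Omega\triangle\Omega_*|\le C\,\eta_p(\Omega)\qquad\text{and}\qquad|J(\Omega)-J(\Omega_*)|\le C\,\eta_p(\Omega)^p
\]
for all admissible Lipschitz sets $\Omega$ whose characteristic function and state are close in $L^1$ to those of $\Omega_*$. No bound on the topology, the perimeter or the Lipschitz character of $\Omega$ is required. Both exponents are optimal, and a planar example shows that both estimates fail for $p=1$. The proof rests on a Rellich-type representation of the shape derivative and on an estimate for the capacity of holes by the $L^p$ residual.
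\end{abstract}

\maketitle

\section{Introduction}

Iterative methods for shape optimization are usually stopped when some norm of the shape derivative is small; see \cite{AllDapJou} for a survey. Starting from the tensor representation of Laurain and Sturm \cite{LauStu}, Starke \cite{Sta} identified such a norm with the $L^p$ distance of the shape tensor to a set of tensors satisfying a divergence constraint. Hetzel and Starke \cite{HetSta} obtained the corresponding result for symmetric tensors, elastic strain norms and constrained problems. This distance $\eta_p(\Omega)$ can be approximated by mixed finite elements, and it is used in these papers to judge how close $\Omega$ is to being a stationary shape. What is proved there is that $\eta_p(\Omega)$ is the norm of a residual. The question addressed here is whether it also bounds the error, i.e., the distance from $\Omega$ to a shape which is actually stationary.

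For perturbations which are small in a strong norm, questions of this kind can be treated by Taylor expansion. We refer to \cite{EppHarSch} for the convergence of discretized problems and to Dambrine and Lamboley \cite{DamLam} for stability in $W^{2,s}$ neighborhoods, $s>d$. The iterates of a shape gradient method, however, are not known to remain in such a neighborhood. Even for steepest descent in the Lipschitz topology \cite{DecHerHin22}, the convergence of the shapes in \cite{DecHerHin26} is a conditional result. For energy inequalities one can pass from smooth to arbitrary competitors by replacing the competitor with a regular minimizer of a penalized problem \cite{BraDePVel}, but this replacement does not preserve the size of the shape derivative. The a posteriori estimators in \cite{GiaPanTra} concern a different quantity, the discretization error of the shape gradient.

The closest earlier results deal with the torsion problem, where stationarity is Serrin's overdetermined condition and the reference shape is a ball. Brandolini, Nitsch, Salani and Trombetti \cite{BraNitSalTro} proved stability of H\"older type. Feldman \cite{Fel} bounded the symmetric difference linearly by the $L^2(\partial\Omega)$ norm of the shape gradient, with a constant depending on the diameter, an interior ball radius and a John constant of $\Omega$; see also \cite{MagPog}. These arguments use integral identities which are particular to the ball, and they measure the residual in a Lebesgue norm on the boundary. The shape tensor distance corresponds to a boundary norm of negative order.

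In the present paper, a linear error bound in terms of $\eta_p$ is proved for every $p\in(1,2]$ and for general, not necessarily self-adjoint, functionals of the form considered in \cite{HetSta}. The reference shape is smooth and satisfies the nondegeneracy conditions (A1)--(A3) of Section \ref{sec-setting}. It need be neither symmetric nor a minimizer. The result is local, but the neighborhood is an $L^1$ neighborhood for the domain and its state. It therefore contains domains with any number of holes, thin cracks and islands. To our knowledge, no estimate of this kind was available for the shape tensor distance. The exponent $p=1$, which belongs to the Lipschitz topology, has to be excluded. So do problems for which the normal derivative of the state vanishes on the optimal boundary, such as Example 1 of \cite{HetSta}. We give counterexamples in both cases.

The main observation is that the shape derivative of an arbitrary domain, taken in the direction of one fixed smooth vector field, is a quadratic form in the gradient of the state error up to terms of lower order. This form is positive definite near $\partial\Omega_*$. No cubic terms occur, so no regularity theory for $\Omega$ is needed. To exploit this, we approximate $\Omega$ by a Lipschitz graph outside a small set. This step follows the pattern of Allard's theory of varifolds \cite{All} and uses the maximal function as in \cite{AceFus}. Holes are treated by Almgren's frequency function in a weighted form taken from \cite{Kuk}. For exactly stationary solutions of the Bernoulli problem, frequency functions were used by Kriventsov and Weiss \cite{KriWei} and by Restrepo \cite{Res}, who also discusses the size of the set of zeros with small frequency. Here we need a capacity estimate in the presence of an $L^p$ residual and for a tensor built from two different functions.

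The paper is organized in the following way. Section \ref{sec-setting} introduces the shape tensor distance and states the error estimate. The representation of the shape derivative is derived in Section \ref{sec-rellich}. Section \ref{sec-lipschitz} contains the Lipschitz approximation and the linearized estimate. Holes and islands are the subject of Section \ref{sec-holes}, and the proof is completed in Section \ref{sec-proof}. In Section \ref{sec-examples}, the assumptions are verified for two examples, which also show the limits of the estimate.

\section{The shape tensor distance and its relation to the shape error}
\label{sec-setting}

Let $d\ge2$, $1<p\le2$ and $1/p+1/p^*=1$. By $\cS$ we denote the set of all nonempty bounded open sets $\Omega\subset\R^d$ with Lipschitz boundary, in the sense that $\Omega$ is locally the bi-Lipschitz image of a half-space. These sets need not be connected. We write $(\cdot,\cdot)$ for the integral of a product over $\Omega$, and functions in $H_0^1(\Omega)$ are extended by zero. Given $f\in L^\infty(\R^d)$ and $j\in C^\infty(\R)$, consider
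\[
J(\Omega)=\int_\Omega j(u_\Omega)\,dx ,
\]
where the state and the adjoint $u_\Omega,y_\Omega\in H_0^1(\Omega)$ solve $-\Delta u_\Omega=f$ and $\Delta y_\Omega=j'(u_\Omega)$ in $\Omega$. With the shape tensor
\[
K(u,y)=(\nabla u\cdot\nabla y)\,I-\nabla y\otimes\nabla u-\nabla u\otimes\nabla y ,
\]
the shape derivative in the direction of a Lipschitz field $\theta$ is (see \cite{LauStu,HetSta})
\begin{equation}
J'(\Omega)[\theta]=(K(u_\Omega,y_\Omega),\nabla\theta)+(f\nabla y_\Omega,\theta)+(j(u_\Omega),\div\theta).
\label{eq:derivative}
\end{equation}
Problems with and without a volume constraint are treated together. The set of multipliers is $\cB=\R$ in the first case and $\cB=\{0\}$ in the second. For $\beta\in\cB$ we put $J'_\beta(\Omega)[\theta]=J'(\Omega)[\theta]+\beta\,(1,\div\theta)$.

Let $\varepsilon(\theta)$ and $\as\nabla\theta$ be the symmetric and the antisymmetric part of $\nabla\theta$. Let $\Sigma^p$ consist of the symmetric tensors $T\in L^p(\Omega;\R^{d\times d})$ such that
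\[
(T,\varepsilon(\theta))+(f\nabla y_\Omega,\theta)+(j(u_\Omega),\div\theta)=0
\]
for all Lipschitz fields $\theta$ for which $\theta$ and $\as\nabla\theta$ have mean value zero on $\Omega$. The shape tensor distance is
\begin{equation}
\eta_p(\Omega)=\inf_{T\in\Sigma^p,\ \beta\in\cB}\|K(u_\Omega,y_\Omega)+\beta I-T\|_{L^p(\Omega)}
+\Big|\int_\Omega f\nabla y_\Omega\Big|+\Big|\as\int_\Omega f\nabla y_\Omega\otimes(x-x_\Omega)\Big| ,
\label{eq:eta}
\end{equation}
where $x_\Omega$ is the barycenter and the value $\infty$ is allowed. The last two terms are the shape derivative along the rigid body modes. They vanish under the compatibility condition assumed in \cite{HetSta}, and what remains is the distance studied there.

We will in fact work with the smaller quantity
\begin{equation}
\hat\eta_p(\Omega,\beta)=\sup\big\{J'_\beta(\Omega)[\theta]:\ \theta\text{ Lipschitz with compact support},\ \|\theta\|_{W^{1,p^*}(\R^d)}\le1\big\}.
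\label{eq:etahat}
\end{equation}
To compare the two, let $\theta_0(x)=\fint_\Omega\theta+(\fint_\Omega\as\nabla\theta)(x-x_\Omega)$. For $T\in\Sigma^p$ we have
\[
J'_\beta(\Omega)[\theta]=(K(u_\Omega,y_\Omega)+\beta I-T,\varepsilon(\theta))+(f\nabla y_\Omega,\theta_0),
\]
so that H\"older's inequality gives
\begin{equation}
\inf_{\beta\in\cB}\hat\eta_p(\Omega,\beta)\le C\,\eta_p(\Omega).
\label{eq:comparison}
\end{equation}
Here $C$ depends only on $d$, $p$ and a lower bound for $|\Omega|$. In particular, the Korn constant of $\Omega$ does not enter.

The reference shape $\Omega_*$ is a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outer normal $n$, and $f$ is assumed to be $C^\infty$ near $\Gamma$. State and adjoint of $\Omega_*$ are denoted by $u_*$ and $y_*$. For a normal displacement $\psi$ on $\Gamma$, let $\dot u_\psi$ and $\dot y_\psi$ solve
\[
\Delta\dot u_\psi=0,\quad\Delta\dot y_\psi=j''(u_*)\dot u_\psi\ \text{ in }\Omega_*,\qquad
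\dot u_\psi=-\psi\,\partial_nu_*,\quad\dot y_\psi=-\psi\,\partial_ny_*\ \text{ on }\Gamma .
\]
On smooth domains, \eqref{eq:derivative} is the boundary integral of $(j(0)-\partial_nu_\Omega\,\partial_ny_\Omega)\,\theta\cdot n$. The linearization of this density at a stationary shape is the shape Hessian
\begin{equation}
\cL\psi=-\partial_ny_*\,\partial_n\dot u_\psi-\partial_nu_*\,\partial_n\dot y_\psi-\psi\,\partial_n(\nabla u_*\cdot\nabla y_*).
\label{eq:hessian}
\end{equation}
We also allow a finite, possibly empty, family of side conditions
\begin{equation}
\int_\Omega\phi_i\,dx=\int_{\Omega_*}\phi_i\,dx
\label{eq:side}
\end{equation}
with bounded $\phi_i\in C^\infty(\R^d)$. In the case of a volume constraint, one of the $\phi_i$ equals $1$. The others can be used to fix the position of $\Omega$ if $J$ is invariant under rigid motions. Our assumptions are the following.
\begin{itemize}
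\item[(A1)] $\partial_nu_*\,\partial_ny_*$ is equal to a constant $\Lambda\ne0$ on $\Gamma$, and $\Lambda-j(0)\in\cB$.
\item[(A2)] $u_*y_*$ has no zero in $\Omega_*$.
\item[(A3)] If $\psi\in C^\infty(\Gamma)$ and $\beta\in\cB$ satisfy $\cL\psi+\beta=0$ and $\int_\Gamma\psi\phi_i=0$ for all $i$, then $\psi=0$.
\end{itemize}
Apart from $\Lambda\ne0$, condition (A1) just says that $\Omega_*$ is stationary. Condition (A2) says that the topological derivative for small Dirichlet holes does not vanish.

\begin{theorem}
\label{thm-main}
Let $1<p\le2$ and let $\Omega_*$ be as above and satisfy {\rm(A1)--(A3)}. There are constants $\delta,C>0$, depending only on $d$, $p$, $f$, $j$, $\Omega_*$ and the $\phi_i$, with the following property. If $\Omega\in\cS$ satisfies \eqref{eq:side} and
\[
\err(\Omega):=|\Omega\triangle\Omega_*|+\|u_\Omega-u_*\|_{L^1(\R^d)}\le\delta ,
\]
then
\begin{align}
\err(\Omega)&\le C\,\eta_p(\Omega),\label{eq:main1}\\
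|J(\Omega)-J(\Omega_*)|+\|\nabla(u_\Omega-u_*)\|^2_{L^2(\Omega\cap\Omega_*)}&\le C\,\eta_p(\Omega)^p.\label{eq:main2}
\end{align}
Both estimates remain valid with $\hat\eta_p(\Omega,\beta)$ in place of $\eta_p(\Omega)$, for every $\beta\in\cB$.
\end{theorem}

\begin{remark}
The best approximation problem does not have to be solved exactly. Let $S\in L^p(\Omega;\R^{d\times d})$ be any tensor with $\div S\in L^p$ and vanishing normal trace. It need not be symmetric, so the weakly symmetric finite element tensors of \cite{HetSta} on a polyhedral domain are admissible. Subtracting $(S,\nabla\theta)+(\div S,\theta)=0$ from $J'_\beta(\Omega)[\theta]$, we obtain under the assumptions of the theorem
\[
\err(\Omega)\le C\,\|K(u_\Omega,y_\Omega)+(j(0)+\beta)I-S\|_{L^p(\Omega)}+C\,\|\div S-f\nabla y_\Omega+\nabla j(u_\Omega)\|_{L^p(\Omega)} .
\]
If $u_\Omega$ and $y_\Omega$ are approximated as well, the resulting errors in these two norms have to be added. Our proof does not provide numerical values for $\delta$ and $C$.
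\end{remark}

\begin{remark}
If $\Omega$ has a $C^{1,1}$ boundary, we may choose $p^*>d$ and use the embedding $W^{1,p^*}(\R^d)\subset L^\infty(\R^d)$ in \eqref{eq:etahat}. This bounds $\err(\Omega)$ by $C\|j(0)+\beta-\partial_nu_\Omega\,\partial_ny_\Omega\|_{L^1(\partial\Omega)}$, again with a constant independent of $\Omega$.
\end{remark}

The proof occupies the next four sections. By \eqref{eq:comparison}, it suffices to consider $\eta:=\hat\eta_p(\Omega,\beta)$, which we assume to be finite. The substitutions $(f,j(s))\to(-f,j(-s))$ and $j\to-j$ allow us to assume $u_*,y_*>0$ in $\Omega_*$. In the constrained case a constant may be added to $j$. We can therefore assume
\[
j(0)=\Lambda>0 .
\]
We write $u=u_\Omega$ and $y=y_\Omega$, and we always suppose that \eqref{eq:side} holds and that $\err(\Omega)$ is sufficiently small. The constants $c,C>0$ and those in $O(\cdot)$ do not depend on $\Omega$ and $\beta$.

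\section{A Rellich-type representation of the shape derivative}
\label{sec-rellich}

Extend $u_*$ smoothly across $\Gamma$ to a function $\bar u$ on $\R^d$ which is smooth and negative outside $\overline{\Omega_*}$ and constant outside a large ball. The quotient $m=y_*/u_*$ is positive on $\overline{\Omega_*}$ and smooth near $\Gamma$. We extend it in the same way to a positive function and set $\bar y=m\bar u$. The functions $\bar u$, $m$ and $\bar y$ are $C^1$ and have bounded Laplacians. Since $f+\Delta\bar u$ and $\Delta\bar y-j'(\bar u)$ vanish in $\Omega_*$ and are smooth near $\Gamma$, they are bounded in modulus by $C(\bar u^-)^2$, where $\bar u^-=\max(-\bar u,0)$.

Fix a bounded open neighborhood $\cU$ of $\Gamma$ such that all these functions are smooth and $\nabla\bar u\ne0$ near $\overline\cU$. By (A1),
\[
\kappa=(\nabla\bar u\cdot\nabla\bar y-\Lambda)/\bar u
\]
is smooth there. Fix $X\in C_c^\infty(\cU;\R^d)$ which equals $\nabla\bar u/|\nabla\bar u|^2$ near $\Gamma$, and $t_0>0$ such that
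\begin{equation}
X\cdot\nabla\bar u=1\quad\text{and}\quad\div(\bar uX)\ge\tfrac12\qquad\text{on }\{|\bar u|\le t_0\}.
\label{eq:X}
\end{equation}
The errors of state and adjoint are described by
\[
v=u-\bar u,\qquad w=y-\bar y,\qquad z=y-mu=w-mv\in H_0^1(\Omega),
\]
and they are measured by
\[
e=|u-u_*|+\chi_\Omega\,\bar u^-,\qquad E_0=\|e\|_{L^2(\R^d)},\qquad E^2=E_0^2+\|\nabla v\|_{L^2(\Omega)}^2 .
\]
Note that $|v|\le e$ in $\Omega\cup\Omega_*$ and that, for $t>0$,
\begin{equation}
|\Omega\cap\{\bar u\le-t\}|+|\{\bar u\ge t\}\setminus\Omega|\le E_0^2/t^2 .
\label{eq:chebyshev}
\end{equation}

The following standard facts will be used repeatedly. If $O$ is open, $b\in H_0^1(O)$ and $|\Delta b|\le\lambda$ in $O\cap B_1$, then $\Delta b^\pm\ge-\lambda$ in all of $B_1$. The mean value inequality and Caccioppoli's inequality then give
\begin{equation}
\sup_{B_s}|b|+\|\nabla b\|_{L^2(B_s)}\le C_s\big(\|b\|_{L^2(B_1)}+\lambda\big),\qquad s<1,
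\label{eq:standard}
\end{equation}
with a constant independent of $O$.

\begin{lemma}
\label{lem-basic}
We have $|u|+|y|\le C$, $\|z\|_{H^1(\R^d)}\le CE_0$ and
\begin{equation}
|\Delta v|+|\Delta w-j''(\bar u)v|\le Ce^2\quad\text{in }\Omega .
\label{eq:laplace}
\end{equation}
If $\err(\Omega)\to0$, then $E\to0$, $y\to y_*$ in $L^2(\R^d)$ and $\sup(|u|-u_*)^+\to0$.
\end{lemma}

\begin{proof}
The $L^\infty$ bounds for the Poisson problem and the Poincar\'e constant of $H_0^1(\Omega)$ are controlled by $|\Omega|\le C$. In particular $e\le C$. Estimate \eqref{eq:laplace} follows from the equations and Taylor's formula. Testing
\[
\Delta z=\Delta w-m\Delta v-2\div(v\nabla m)+v\Delta m
\]
with $z$ gives the bound for $z$.

If $\err(\Omega)\to0$, then $u\to u_*$ in $L^2$ and $\int|\nabla u|^2=\int fu\to\int|\nabla u_*|^2$. Hence $u\to u_*$ in $H^1(\R^d)$, which implies $E\to0$ and $y=mu+z\to y_*$ in $L^2$. Finally, for $0<r\le1$,
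\[
|u(x)|\le\fint_{B_r(x)}|u|+Cr^2\le u_*(x)+Cr+Cr^{-d}\err(\Omega).\qedhere
\]
\end{proof}

For $a,b\in H^1(\Omega)$ with $\Delta a\in L^2(\Omega)$, let
\[
\langle\partial_na,b\rangle=(\nabla a,\nabla b)+(\Delta a,b).
\]
This vanishes for $b\in H_0^1(\Omega)$. If also $\Delta b\in L^2(\Omega)$ and $\theta$ is Lipschitz, we define the symmetric bilinear form
\[
R_\theta(a,b)=(K(a,b),\nabla\theta)-(\Delta a,\theta\cdot\nabla b)-(\Delta b,\theta\cdot\nabla a).
\]

\begin{lemma}
\label{lem-rellich}
For every Lipschitz field $\theta$ with support in $\cU$,
\begin{equation}
J'(\Omega)[\theta]=R_\theta(v,w)-\langle\partial_nv,\theta\cdot\nabla\bar y\rangle-\langle\partial_nw,\theta\cdot\nabla\bar u\rangle+(1,\div(\kappa v\theta)).
\label{eq:rellich}
\end{equation}
\end{lemma}

\begin{proof}
Since $j(u)-\Lambda\in H_0^1(\Omega)$, formula \eqref{eq:derivative} can be written as
\begin{equation}
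J'(\Omega)[\theta]=R_\theta(u,y)+\Lambda\,(1,\div\theta).
\label{eq:derivativeR}
\end{equation}
Let $b$ be smooth near $\overline\cU$. The field $Z$ with components $Z_i=\sum_k\partial_k(\theta_k\partial_ib-\theta_i\partial_kb)$ is bounded and divergence-free, and the product rule gives
\[
R_\theta(a,b)+\langle\partial_na,\theta\cdot\nabla b\rangle=(\nabla a,Z).
\]
For $a\in H_0^1(\Omega)$ the right-hand side is zero. Thus
\[
R_\theta(u,\bar y)=-\langle\partial_nu,\theta\cdot\nabla\bar y\rangle,\qquad R_\theta(y,\bar u)=-\langle\partial_ny,\theta\cdot\nabla\bar u\rangle .
\]
For smooth $a$ we have $\nabla a\cdot Z=\div((\nabla a\cdot\nabla b)\theta-(\theta\cdot\nabla a)\nabla b)$, and therefore
\[
R_\theta(\bar u,\bar y)=(1,\div((\nabla\bar u\cdot\nabla\bar y)\theta))-\langle\partial_n\bar u,\theta\cdot\nabla\bar y\rangle-\langle\partial_n\bar y,\theta\cdot\nabla\bar u\rangle .
\]
Insert these three formulas into $R_\theta(u,y)=R_\theta(v,w)+R_\theta(u,\bar y)+R_\theta(y,\bar u)-R_\theta(\bar u,\bar y)$. This yields \eqref{eq:rellich} with $-(1,\div(\kappa\bar u\theta))$ as the last term. The two versions agree because $(1,\div(\kappa u\theta))=0$.
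\end{proof}

The field $\bar uX$ vanishes on $\Gamma$ and moves nearby points away from $\Gamma$. On $\partial\Omega$ it coincides with $-vX$, so that every term in \eqref{eq:rellich} becomes quadratic in the error.

\begin{lemma}
\label{lem-coercive}
There is a continuous matrix field $A$ with compact support, independent of $\Omega$, such that $A=m\,(3I-2\,n\otimes n)$ on $\Gamma$ and
\begin{equation}
\big|J'(\Omega)[\bar uX]-(A\nabla v,\nabla v)\big|\le CE_0E .
\label{eq:coercive}
\end{equation}
Moreover, $|\beta|\le C(\eta+E)$.
\end{lemma}

\begin{proof}
Take $\theta=\bar uX$ in \eqref{eq:rellich}. Since $\bar u+v=u\in H_0^1(\Omega)$, we may replace $\theta$ by $-vX$ in the last three terms. By Lemma \ref{lem-basic}, the functions $v$, $\Delta v$, $\Delta w$ and $\nabla w-m\nabla v$ are $O(E_0)$ in $L^2(\Omega)$. This gives \eqref{eq:coercive} with
\[
A=m\,\big(\div(\bar uX)\,I-2\,\varepsilon(\bar uX)\big)+(X\cdot\nabla\bar y+m\,X\cdot\nabla\bar u)\,I .
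\]
On $\Gamma$ we have $\nabla(\bar uX)=n\otimes n$, $X\cdot\nabla\bar u=1$ and $X\cdot\nabla\bar y=m$.

For the last statement, fix $\theta\in C_c^\infty(\cU;\R^d)$ with $\int_\Gamma\theta\cdot n=1$. Then $(1,\div\theta)\ge1/2$, and \eqref{eq:rellich} shows $|J'(\Omega)[\theta]|\le CE$.
\end{proof}

\section{Lipschitz approximation of the shape and the linearized estimate}
\label{sec-lipschitz}

We show next that $\Omega$ agrees with a Lipschitz perturbation of $\Omega_*$ outside a set of measure $O(E^2)$. The residual plays no role in this step. By $M$ we denote the Hardy--Littlewood maximal operator.

\begin{lemma}
\label{lem-lipschitz}
There are a measurable set $G\subset\Omega$, a function $\hat v$ with $\|\hat v\|_{W^{1,\infty}(\R^d)}\le1$ and a homeomorphism $\Psi$ of $\R^d$ with $\|\nabla\Psi-I\|_{L^\infty}\le1/2$ and $\Psi(\cU)=\cU$ such that the following holds with $\hat u=(\bar u+\hat v)^+$ and $\hat\Omega=\{\hat u>0\}$.
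\begin{itemize}
\item[(a)] $\Psi(\hat\Omega)=\Omega_*$, $|\Psi-\id|\le C|\hat v|$, $|\nabla\Psi-I|\le C(|\hat v|+|\nabla\hat v|)$, and $\hat u\ge c\dist(\cdot,\partial\hat\Omega)$ in $\hat\Omega$.
\item[(b)] On $G$ we have $v=\hat v$, $y\ge mu/2>0$ and $M(|\nabla u|^2+|\nabla y|^2)\le C$. In particular, $G\subset\hat\Omega$.
\item[(c)] The set $D=(\Omega\cup\hat\Omega)\setminus G$ satisfies $|D|\le CE^2$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: The good set.}
Let $b=u$ or $b=u+2z/m$. Then $b\in H_0^1(\Omega)$ and $\|b-\bar u\|_{H^1(\Omega)}\le CE$. For $P=\Omega\cap\{b\le0\}$ we have $\int_P\div(bX)=0$ and hence
\[
\int_P\div(\bar uX)=-\int_P\div((b-\bar u)X)\le CE|P|^{1/2}.
\]
By \eqref{eq:chebyshev} and Chebyshev's inequality for $b-\bar u$, the part of $P$ in $\{|\bar u|>t_0\}$ has measure $O(E^2)$. With \eqref{eq:X} we get $|P|\le CE|P|^{1/2}+CE^2$, so $|P|\le CE^2$.

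For a small constant $\sigma>0$, which is fixed below independently of $\Omega$, let
\[
G=\big\{x\in\Omega:\ u>0,\ y>mu/2,\ M\big(\chi_\Omega(v^2+|\nabla v|^2+|\nabla z|^2)\big)\le\sigma^2\big\}.
\]
The weak type estimate for $M$ gives $|\Omega\setminus G|\le CE^2/\sigma^2$. The bound for the maximal function in (b) follows from $y=mu+z$. Since $v$ is $C^1$ in $\Omega$, we have $|v|,|\nabla v|\le\sigma$ on $G$.

\emph{Step 2: $v$ is $C\sigma$-Lipschitz on $G$.}
This needs an argument because the maximal function controls $\nabla v$ only inside $\Omega$. Let $x,x'\in G$ and $\ell=|x-x'|$. As $|v|\le\sigma$ on $G$, we may assume $\ell\le r_0/8$, where $r_0$ is a small constant depending only on $\bar u$. We claim that there are a constant $c_0>0$, also depending only on $\bar u$, and a unit vector $\omega_0$ such that, for both $x_0=x$ and $x_0=x'$,
\begin{equation}
\bar u(x_0+r\omega)+v(x_0)\ge c_0r\quad\text{for }0<r\le r_0,\quad\omega\in\Pi:=\{|\omega|=1,\ \omega\cdot\omega_0>1/2\}.
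\label{eq:cone}
\end{equation}
If $\bar u(x)>t_0$, any $\omega_0$ will do for small $\sigma$. Otherwise $-\sigma<\bar u(x)\le t_0$. Then we take the direction of $\nabla\bar u(x)$ and use $\bar u(x_0)+v(x_0)=u(x_0)>0$.

On the cone in \eqref{eq:cone}, consider
\[
h_{x_0}=\min(|v-v(x_0)|,c_0r),\qquad r=|\cdot-x_0| .
\]
Let $\bar h(r)$ and $g(r)$ be the mean values of $h_{x_0}$ and $\chi_\Omega|\nabla v|$ over $x_0+r\Pi$. Outside $\Omega$ we have $v=-\bar u$, and thus $h_{x_0}=c_0r$ by \eqref{eq:cone}. It follows that, almost everywhere, the tangential gradient of $h_{x_0}$ is bounded by $\chi_\Omega|\nabla v|$, and
\[
\partial_rh_{x_0}\le\chi_\Omega|\nabla v|+c_0\,\chi_{\{h_{x_0}=c_0r\}} .
\]
By the $L^1$ Poincar\'e inequality on $\Pi$, the mean value of $|h_{x_0}-\bar h(r)|$ over $x_0+r\Pi$ is at most $Crg(r)$. If $\bar h(r)\le c_0r/2$, then the set $\{h_{x_0}=c_0r\}$ occupies at most the fraction $Cg(r)$ of this cap, and so $\bar h'(r)\le Cg(r)$. Furthermore,
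\[
\int_0^rg\le C\int_{B_r(x_0)}\frac{\chi_\Omega|\nabla v|}{|\cdot-x_0|^{d-1}}\le C\sigma r .
\]
The condition $\bar h(r)\le c_0r/2$ holds for small $r$, since $|\nabla v(x_0)|\le\sigma$. For small $\sigma$, continuity in $r$ now gives $\bar h(r)\le C\sigma r$ for all $r\le r_0$.

The ball $B_{\ell/2}(x+4\ell\omega_0)$ lies in both cones, at distances between $2\ell$ and $6\ell$ from their vertices. It therefore contains a point where $h_x+h_{x'}\le C\sigma\ell<2c_0\ell$. At this point neither function is truncated, and $|v(x)-v(x')|\le C\sigma\ell$ follows.

\emph{Step 3: The approximating domain.}
Extend $v|_G$ to $\hat v$ with $\|\hat v\|_{W^{1,\infty}(\R^d)}\le C\sigma$. Let $\Xi_t$ be the flow of $X$ and set $\Psi(x)=\Xi_{\hat v(x)}(x)$. For small $\sigma$, the stated bounds for $\Psi$ hold. By \eqref{eq:X}, $\bar u\circ\Psi=\bar u+\hat v$ on $\{|\bar u|\le t_0/2\}$. Elsewhere, both $\bar u\circ\Psi$ and $\bar u+\hat v$ have the sign of $\bar u$ and modulus at least $t_0/4$. This proves (a).

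We now fix $\sigma$ so small that, in addition, $|X\cdot\nabla\hat v|\le1/2$ and $\div(\hat uX)\ge1/4$ on $\hat\Omega\cap\{\bar u\le t_0\}$. The function $\div((u-\hat u)X)$ has integral zero over $\R^d$ and vanishes almost everywhere on $G$. Hence
\[
\int_{\hat\Omega\setminus G}\div(\hat uX)=\int_{\Omega\setminus G}\div(uX)\le C\int_{\Omega\setminus G}(1+|\nabla v|)\le CE^2 .
\]
Since $|\{\bar u>t_0\}\setminus G|\le CE^2$ by \eqref{eq:chebyshev} and Step 1, we conclude that $|\hat\Omega\setminus G|\le CE^2$.
\end{proof}

We transport the errors to $\Omega_*$ by setting
\[
V=\hat v\circ\Psi^{-1},\qquad W=(m\hat v+z)\circ\Psi^{-1},\qquad\varphi=-V/\partial_nu_*\ \text{ on }\Gamma .
\]
Lemma \ref{lem-lipschitz} and the trace theorem imply
\begin{equation}
\|V\|_{H^1(\Omega_*)}+\|W\|_{H^1(\Omega_*)}+\|\varphi\|_{L^2(\Gamma)}\le CE,\qquad\|\varphi\|_{W^{1,\infty}(\Gamma)}\le C .
\label{eq:VW}
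\end{equation}
In the coordinates $(\xi,t)\mapsto\Xi_t(\xi)$, $\xi\in\Gamma$, $|t|\le t_0$, we have $\bar u=t$, the volume element is $(|\partial_nu_*|^{-1}+O(t))\,d\xi\,dt$, and $\hat\Omega$ is given by $t>-V(\xi)$. Together with Lemma \ref{lem-lipschitz}(c), this shows
\begin{equation}
|\Omega\triangle\Omega_*|\le C\|\varphi\|_{L^1(\Gamma)}+CE^2,\qquad\int_{\Omega_*\setminus\hat\Omega}\bar u\le CE^2,
\label{eq:geometry}
\end{equation}
and, for every fixed bounded $\phi$ which is smooth near $\overline\cU$,
\begin{equation}
\int_\Omega\phi-\int_{\Omega_*}\phi=\int_\Gamma\varphi\phi+O(E^2).
\label{eq:moments}
\end{equation}
We also note that $e=|\hat v|$ on $G$, that $e=\bar u$ on $\Omega_*\setminus\Omega$, and that $e=0$ outside $\Omega\cup\Omega_*$.

\begin{lemma}
\label{lem-linear}
We have
\begin{equation}
\err(\Omega)+\|V\|_{L^1(\Omega_*)}\le C\big(\eta+E^{1+1/p}\big)\qquad\text{and}\qquad|J(\Omega)-J(\Omega_*)|\le CE^2 .
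\label{eq:linear}
\end{equation}
\end{lemma}

\begin{proof}
The case $E=0$ is trivial, so let $0<E\le1$.

\emph{Step 1: Transport to $\Omega_*$.}
Consider an integral over $\Omega$ which is linear in $v,\nabla v,w,\nabla w$ and has bounded coefficients. If we replace $\Omega,v,w$ by $\hat\Omega,\hat v,m\hat v+z$, the integrand changes only on $D$. By the Cauchy--Schwarz inequality, the integral changes by $O(E^2)$. Next we change variables with $\Psi$. The quantities $\nabla\Psi-I$, $\det\nabla\Psi-1$ and $\phi\circ\Psi-\phi$, for fixed Lipschitz $\phi$, are $O(E)$ in $L^2(\hat\Omega)$. Omitting them costs another $O(E^2)$.

Define
\[
\ell_1(b)=\int_{\Omega_*}\nabla V\cdot\nabla b,\qquad\ell_2(b)=\int_{\Omega_*}\big(\nabla W\cdot\nabla b+j''(u_*)Vb\big).
\]
Let $\theta$ be Lipschitz with support in $\cU$. We apply \eqref{eq:rellich} to $\theta\circ\Psi$, use \eqref{eq:laplace}, and transport the linear terms as just described. The result is
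\begin{equation}
\begin{split}
J'_\beta(\Omega)[\theta\circ\Psi]={}&-\ell_1(\theta\cdot\nabla y_*)-\ell_2(\theta\cdot\nabla u_*)+\int_\Gamma(\kappa V+\beta)\,\theta\cdot n\\
&+O\big(E(E+|\beta|)\|\theta\|_{W^{1,\infty}}\big).
\end{split}
\label{eq:transport}
\end{equation}

We claim further that
\begin{equation}
|\ell_1(b)|+|\ell_2(b)|\le CE^2\|b\|_{W^{1,\infty}(\Omega_*)}\qquad\text{if }b=0\text{ on }\Gamma .
\label{eq:interior}
\end{equation}
Let $\|b\|_{W^{1,\infty}}=1$ and let $a=b\circ\Psi$, extended by zero outside $\hat\Omega$. Then $|a|\le C_1\hat u$. The truncation $a'=\max(-C_1|u|,\min(a,C_1|u|))$ belongs to $H_0^1(\Omega)$ and agrees with $a$ on $G$. Hence $\|a-a'\|_{H^1(\Omega)}\le CE$ and
\[
\langle\partial_nv,a\rangle=\langle\partial_nv,a-a'\rangle=O(E^2).
\]
The same holds for $w$. Transporting these expressions gives \eqref{eq:interior}.

Finally, $W-mV=z\circ\Psi^{-1}+O(V^2)$ on $\Gamma$. The $W^{1,1}$ trace inequality for the \emph{exterior} of $\Omega_*$ bounds the $L^1(\Gamma)$ norm of $z\circ\Psi^{-1}$ by $C\|z\|_{H^1}|\Omega\setminus\hat\Omega|^{1/2}$. Since $mV=-\varphi\,\partial_ny_*$ on $\Gamma$, we obtain
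\begin{equation}
\|W+\varphi\,\partial_ny_*\|_{L^1(\Gamma)}\le CE^2 .
\label{eq:trace}
\end{equation}

\emph{Step 2: The equation for $\varphi$.}
Put $\gamma=1/(2p^*)$. Given $\psi\in C^\infty(\Gamma)$, extend $\psi n$ harmonically to $\Omega_*$, then to $\R^d$ by Stein's extension operator \cite[Ch.~VI]{Ste}, and multiply by a fixed cutoff function supported in $\cU$ and equal to $1$ near $\Gamma$. Since $C^{1-\gamma}(\Gamma)\subset W^{1-1/p^*,p^*}(\Gamma)$, the resulting field $\theta$ satisfies
\[
\|\theta\|_{W^{1,p^*}(\R^d)}\le C\|\psi\|_{C^{1-\gamma}},\qquad
\|\theta\|_{W^{1,\infty}}+\|\dot u_\psi\|_{W^{1,\infty}}+\|\dot y_\psi\|_{W^{1,\infty}}\le C\|\psi\|_{C^{1+\gamma}} .
\]
The functions $\theta\cdot\nabla y_*+\dot y_\psi$ and $\theta\cdot\nabla u_*+\dot u_\psi$ vanish on $\Gamma$. By \eqref{eq:interior}, the first two terms on the right of \eqref{eq:transport} can therefore be replaced by
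\[
\ell_1(\dot y_\psi)+\ell_2(\dot u_\psi)=\int_\Gamma\big(V\partial_n\dot y_\psi+W\partial_n\dot u_\psi\big).
\]
On $\Gamma$ we have $\kappa V=-\varphi\,\partial_n(\nabla u_*\cdot\nabla y_*)$. Using \eqref{eq:trace}, the definition \eqref{eq:hessian} and the bound for $\beta$ in Lemma \ref{lem-coercive}, we arrive at
\begin{equation}
\Big|\int_\Gamma(\varphi\,\cL\psi+\beta\psi)\Big|\le C\eta\,\|\psi\|_{C^{1-\gamma}}+CE(E+\eta)\,\|\psi\|_{C^{1+\gamma}} .
\label{eq:weak}
\end{equation}

\emph{Step 3: Duality.}
By Green's formula, $\cL$ is symmetric. Up to pseudodifferential operators of order zero, it equals $2\Lambda$ times the Dirichlet-to-Neumann operator, so it is elliptic of order one. It is thus a Fredholm operator from $H^1(\Gamma)$ to $L^2(\Gamma)$. It also gains one derivative in the H\"older--Zygmund scale \cite[Ch.~13, \S8]{Tay}, which gives
\begin{equation}
\|\psi\|_{C^{1-\gamma}}\le C(\|\cL\psi\|_{L^\infty}+\|\psi\|_{L^2}),\qquad
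\|\psi\|_{C^{1+\gamma}}\le C(\|\cL\psi\|_{C^\gamma}+\|\psi\|_{L^2}).
\label{eq:elliptic}
\end{equation}
Consider the map $(\psi,(c_i))\mapsto\cL\psi+\sum c_i\phi_i$ into $L^2(\Gamma)$, where $c_i\in\R$ and where $\psi\in H^1(\Gamma)$ is required to have mean value zero if $\cB=\R$. Its range is closed. A function orthogonal to the range is orthogonal to all $\phi_i$ and is mapped by $\cL$ to a constant in $\cB$. It is therefore smooth, and it vanishes by (A3). Thus the map has a bounded right inverse.

We apply this right inverse to $\omega\in C^\infty(\Gamma)$. By \eqref{eq:side} and \eqref{eq:moments}, $\int_\Gamma\varphi\phi_i=O(E^2)$. Hence \eqref{eq:weak} and \eqref{eq:elliptic} yield
\[
\Big|\int_\Gamma\varphi\,\omega\Big|\le C\eta\,\|\omega\|_{L^\infty}+CE(E+\eta)\,\|\omega\|_{C^\gamma}.
\]
Let $\mathsf S=\exp(E^4\Delta_\Gamma)$ be the heat semigroup of $\Gamma$ at length scale $E^2$, and choose $\omega=\mathsf S(\operatorname{sign}\varphi)$. Then $|\omega|\le1$ and $\|\omega\|_{C^\gamma}\le CE^{-1/p^*}$. By \eqref{eq:VW} we also have $|\mathsf S\varphi-\varphi|\le CE^2$. Since $\mathsf S$ is symmetric,
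\[
\|\varphi\|_{L^1(\Gamma)}\le\int_\Gamma\varphi\,\omega+CE^2\le C\big(\eta+E^{1+1/p}\big).
\]

\emph{Step 4: Conclusion.}
Let $b\in H_0^1(\Omega_*)$ solve $-\Delta b=\operatorname{sign}V$, so that $\|b\|_{C^1}\le C$. By \eqref{eq:interior},
\[
\|V\|_{L^1(\Omega_*)}=\ell_1(b)-\int_\Gamma V\partial_nb\le CE^2+C\|\varphi\|_{L^1(\Gamma)} .
\]
Moreover, $\|u-u_*\|_{L^1}\le\int e\le C\|V\|_{L^1(\Omega_*)}+C|D|+\int_{\Omega_*\setminus\hat\Omega}\bar u$. With \eqref{eq:geometry}, the first estimate in \eqref{eq:linear} follows.

For the second one, Taylor's formula, Step 1 and \eqref{eq:moments} give
\[
J(\Omega)=\int_\Omega\big(j(\bar u)+j'(\bar u)v\big)+O(E^2)=J(\Omega_*)+\Lambda\int_\Gamma\varphi+\int_{\Omega_*}V\Delta y_*+O(E^2).
\]
By (A1), the last integral equals $-\Lambda\int_\Gamma\varphi-\ell_1(y_*)$, and $\ell_1(y_*)=O(E^2)$ by \eqref{eq:interior}.
\end{proof}

\section{Control of holes and islands by the $L^p$ residual}
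\label{sec-holes}

In this section we assume $|\beta|\le\Lambda/2$. By \eqref{eq:etahat} and the Hahn--Banach theorem, there are $F_0,F_1\in L^p(\R^d)$ such that
\[
J'_\beta(\Omega)[\theta]=\int_{\R^d}(F_1:\nabla\theta+F_0\cdot\theta)
\]
for all Lipschitz fields with compact support, and $F=|F_0|+|F_1|$ satisfies $\|F\|_{L^p}\le C\eta$. We will prove local bounds for the shape derivative in terms of $\int F^p$. These bounds are superlinear in the residual, which is why $p>1$ is essential.

Given a ball $B=B_\rho(x_0)$ with $\rho\le1$, we write $sB=B_{s\rho}(x_0)$. For numbers $a,b\ge\rho$ we use the rescaling
\[
O=(\Omega-x_0)/\rho,\qquad U=u(x_0+\rho\,\cdot)/a,\qquad Y=y(x_0+\rho\,\cdot)/b,\qquad q=ab/\rho^2\ge1 .
\]
Then $-\Delta U=\tilde f$ and $-\Delta Y=\tilde g$ in $O$, where $\tilde f=\rho^2f/a$ and $\tilde g=-\rho^2j'(u)/b$ are evaluated at $x_0+\rho\,\cdot$ and are defined on all of $\R^d$. Put $\tilde\Lambda=(\Lambda+\beta)/q$. By \eqref{eq:derivativeR}, $J'_\beta(\Omega)[\rho\,\theta((\cdot-x_0)/\rho)]=q\rho^d\tilde J[\theta]$, where
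\begin{equation}
\tilde J[\theta]=\int\big(K(U,Y):\nabla\theta+(\tilde f\nabla Y+\tilde g\nabla U)\cdot\theta+\tilde\Lambda\chi_O\div\theta\big)
=\int(\tilde F_1:\nabla\theta+\tilde F_0\cdot\theta)
\label{eq:scaled}
\end{equation}
and $|\tilde F_0|+|\tilde F_1|\le\tilde F:=F(x_0+\rho\,\cdot)/q$.

The first lemma will show that the adjoint is almost a constant multiple of the state on small balls. We abbreviate $\|h\|_r=(\fint_{B_r}|h|^2)^{1/2}$.

\begin{lemma}
\label{lem-decay}
There are constants $\tau\in(0,1/4)$ and $\lambda_0,C_0>0$, depending only on $d$, with the following property. Let $O$ be open and let $S,Z\in H_0^1(O)$ satisfy $\|S-1\|_1\le\lambda_0$ and $\|Z\|_1\le1$, as well as $|\Delta S|\le\lambda_0$ and $|\Delta Z|\le1$ in $O\cap B_1$. Then $\|Z-cS\|_\tau\le\tau^{1/2}$ for some number $c$ with $|c|\le C_0$.
\end{lemma}

\begin{proof}
There is a $C_0$ such that every $Z$ with $\|Z\|_1\le1$ and $|\Delta Z|\le1$ in all of $B_1$ satisfies $|Z|+|\nabla Z|\le C_0$ in $B_{1/4}$. Fix $\tau$ with $C_0\tau\le\tau^{1/2}/2$. Suppose that the assertion fails for a sequence $O_k,S_k,Z_k$ with $\lambda_0\to0$. By \eqref{eq:standard}, a subsequence satisfies $S_k\to1$ and $Z_k\to Z$, weakly in $H^1_{\rm loc}(B_1)$ and strongly in $L^2_{\rm loc}(B_1)$. For $\phi\in C_c^\infty(B_1)$, testing the equations with $S_k\phi$ and $Z_k\phi$ gives
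\[
\int(S_k\nabla Z_k-Z_k\nabla S_k)\cdot\nabla\phi=\int_{O_k}(Z_k\Delta S_k-S_k\Delta Z_k)\,\phi .
\]
In the limit, $|\int\nabla Z\cdot\nabla\phi|\le\int|\phi|$. Hence $|\Delta Z|\le1$ in $B_1$, and $c=Z(0)$ is admissible for large $k$. This is a contradiction.
\end{proof}

\begin{lemma}[Holes]
\label{lem-holes}
There is a constant $\delta_1\in(0,1)$ with the following property. Let $B$ be a ball of radius $\rho\le1$, let $a,b\ge\rho/\delta_1$, and assume
\begin{equation}
\fint_B\big(|u/a-1|^2+|y/b-1|^2\big)\le\delta_1^2 .
\label{eq:almost_constant}
\end{equation}
Then every Lipschitz field $\theta$ with support in $\frac14B$ satisfies
\begin{equation}
|J'_\beta(\Omega)[\theta]|\le C\,\|\nabla\theta\|_{L^\infty}\int_BF^p .
\label{eq:holes}
\end{equation}
Moreover, there is a function $u_1$ with $-\Delta(u+u_1)=f$ in $\frac12B$ and $\|u_1\|^2_{H^1(\frac12B)}\le C\frac ab\int_BF^p$.
\end{lemma}

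\begin{proof}
We rescale as above, so that $|\tilde f|+|\tilde g|+\tilde\Lambda\le C\delta_1$. By \eqref{eq:standard}, $|U|+|Y|\le C$ in $B_{7/8}$. Put $\alpha=1/p^*\in(0,1/2]$ and $r_0=1/50$.

\emph{Step 1: Points with small residual.}
We show, for sufficiently small $\delta_1$, that $U$ does not vanish identically near any point $x\in B_{5/8}$ with
\begin{equation}
r^2\fint_{B_r(x)}\tilde F\le\delta_1r^\alpha\qquad\text{for all }r\le r_0 .
\label{eq:morrey}
\end{equation}
In this step, the coordinate $\xi$ and all balls are centered at $x$, and constants do not depend on $\delta_1$. With $\omega_r=(r^2-|\xi|^2)^+$, let
\[
\cH=\int_{B_r}U^2,\quad\cI=\int\omega_r|\nabla U|^2,\quad Q=\int\omega_r\tilde fU,\quad P=\int K(U,U):\nabla(\omega_r\xi),\quad N=\frac\cI\cH .
\]
Testing the equation with $\omega_rU$ gives $2\int_{B_r}U\,\xi\cdot\nabla U=\cI-Q$. A direct computation shows
\[
r\cH'=d\,\cH+\cI-Q,\qquad r\cI'=d\,\cI+4\int_{B_r}(\xi\cdot\nabla U)^2-P .
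\]
By the Cauchy--Schwarz inequality, $4\cH\int_{B_r}(\xi\cdot\nabla U)^2\ge(\cI-Q)^2$. As long as $\cH>0$, we therefore have
\begin{equation}
r\,(\log\|U\|_r^2)'=N-\frac Q\cH,\qquad rN'\ge-\frac{N|Q|+|P|}{\cH}.
\label{eq:frequency}
\end{equation}
For a fixed cutoff function $\phi$, we have $\int\phi|\nabla U|^2=\frac12\int(U^2-1)\Delta\phi+\int\tilde fU\phi\le C\delta_1$. Thus $N(r_0)\le C\delta_1$, and also $\|U\|_{r_0}\ge1-C\delta_1$.

Let $\lambda\in(0,\alpha/4]$ be a small constant, to be chosen before $\delta_1$. Let $(r_1,r_0]$ be the maximal interval on which
\begin{equation}
N(r)\le\lambda\qquad\text{and}\qquad\|U\|_r\ge r^\lambda/4 .
\label{eq:bootstrap}
\end{equation}
We will improve both inequalities on this interval, which implies $r_1=0$. First, $|Q|/\cH\le C\delta_1r$. Integrating the first relation in \eqref{eq:frequency} therefore gives $\|U\|_r\ge r^\lambda/2$.

Let $a_r$ be the mean value of $U$ on $B_r$. The weighted Poincar\'e inequality $\int_{B_r}|U-a_r|^2\le C\int\omega_r|\nabla U|^2$ (see \cite{BoaStr}) shows that $\|U-a_r\|_r\le C\lambda^{1/2}\|U\|_r$. We fix $\lambda$ so small that $|a_r|\ge\|U\|_r/2$ and $\|U/a_r-1\|_r\le\lambda_0$. For small $\delta_1$, the function $S=U(r\,\cdot)/a_r$ then satisfies the assumptions of Lemma \ref{lem-decay} for every $r\in(r_1,r_0]$.

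Put $t_k=\tau^kr_0$. We construct numbers $c_k\in[1/2,2]$, starting with $c_0=1$, such that
\[
\|Y-c_kU\|_{t_k}\le C_1\delta_1\tau^{k/2}\qquad\text{as long as }t_k>r_1 .
\]
For $k=0$ this follows from \eqref{eq:almost_constant}. If $C_1$ is large enough, then $Z=(Y-c_kU)(t_k\,\cdot)/(C_1\delta_1\tau^{k/2})$ satisfies the assumptions of Lemma \ref{lem-decay}. The lemma provides $c_{k+1}$ with
\[
|c_{k+1}-c_k|\le C\delta_1\tau^{k/2}/|a_{t_k}|\le C\delta_1\tau^{k/4}.
\]
For small $\delta_1$, all $c_k$ thus remain in $[1/2,2]$.

Consequently, for each $r\in(r_1,r_0]$ there is a number $c(r)\in[1/2,2]$ with $\|Y-c(r)U\|_{2r}\le C\delta_1r^{1/2}$; for $2r>r_0$ we take $c(r)=1$. From \eqref{eq:standard} we get
\[
r\|\nabla(Y-c(r)U)\|_r\le C\delta_1r^{1/2},\qquad r\|\nabla U\|_r+r\|\nabla Y\|_r\le C .
\]
Now write $c(r)K(U,U)=K(U,Y)-K(U,Y-c(r)U)$ and use \eqref{eq:scaled} with $\theta=\omega_r\xi$. Together with \eqref{eq:morrey}, this gives
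\[
|P|\le Cr^d\Big(r^2\fint_{B_r}\tilde F+\delta_1r^2+\delta_1r^{1/2}\Big)\le C\delta_1r^{d+\alpha}.
\]
By \eqref{eq:frequency} and \eqref{eq:bootstrap}, $rN'\ge-C\delta_1r^{\alpha/2}$. Hence $N\le C\delta_1\le\lambda/2$ on $(r_1,r_0]$ for small $\delta_1$. It follows that $r_1=0$, which proves the claim. From now on $\delta_1$ is fixed.

\emph{Step 2: The capacity of the holes.}
By Step 1, condition \eqref{eq:morrey} fails at every $x\in B_{5/8}\setminus\overline O$. Since $(2-\alpha)p=p+1\ge2$, each such $x$ is the center of a ball of radius $r\le r_0$ with
\[
\int_{B_r(x)}\tilde F^p\ge c\,r^{d-(2-\alpha)p}\ge c\,r^{d-2}.
\]
By Vitali's lemma, there are disjoint balls $B^i$ of this kind such that the $5B^i$ cover $B_{5/8}\setminus\overline O$. Let $\zeta$ be the supremum of standard cutoff functions which equal $1$ on $5B^i$ and vanish outside $6B^i$. Then $\zeta\in H_0^1(B_{3/4})$ and $\int|\nabla\zeta|^2\le C\int_{B_1}\tilde F^p$.

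As $O$ is Lipschitz, its exterior has positive lower density at every point of $\cE=\overline{B_{1/2}}\setminus O$. So $\zeta=1$ at all of its Lebesgue points in $\cE$, and hence quasi-everywhere on $\cE$. For the capacity relative to $B_{3/4}$ we obtain
\begin{equation}
c\,|\cE|\le\capa(\cE)\le C\int_{B_1}\tilde F^p .
\label{eq:capacity}
\end{equation}

\emph{Step 3: The force on the holes.}
The distribution $\nu=\Delta U+\tilde f$ is a measure which vanishes on $O$. Since $\Delta U^\pm\ge-C$, we have $|\nu|\le\Delta(|U|+C|x|^2)$. The function in parentheses is bounded in $B_{7/8}$, so the Green potential of $|\nu|$ in $B_{3/4}$ is bounded by a constant. The dual characterization of capacity gives $|\nu|(\cE)\le C\capa(\cE)$. Therefore the Green potential $U_1\in H_0^1(B_{3/4})$ of $\nu|_\cE$ satisfies
\[
|U_1|\le C,\qquad\int|\nabla U_1|^2\le C\capa(\cE).
\]
The function $U_0=U+U_1$ is bounded and solves $-\Delta U_0=\tilde f$ in $B_{1/2}$. It is locally of class $H^2\cap C^1$, with $|\nabla U_0|\le C$ in $B_{1/4}$. Define $\nu'$, $Y_1$ and $Y_0$ in the same way, starting from $Y$.

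Let $\theta$ be Lipschitz with support in $B_{1/4}$. The formula
\[
\int K(h_1,h_2):\nabla\theta=\int(\Delta h_1\;\theta\cdot\nabla h_2+\Delta h_2\;\theta\cdot\nabla h_1)
\]
holds for $h_1,h_2\in H^2$. By mollification it extends to $h_1\in H^2\cap C^1$ and to $h_2\in H^1$ for which $\Delta h_2$ is a measure. We apply it to the first three terms of
\[
K(U,Y)=K(U_0,Y_0)-K(U_0,Y_1)-K(Y_0,U_1)+K(U_1,Y_1).
\]
The terms with $\tilde f$ and $\tilde g$ in \eqref{eq:scaled} cancel, and we are left with
\[
\tilde J[\theta]=\int K(U_1,Y_1):\nabla\theta+\int\theta\cdot\nabla Y_0\,d\nu+\int\theta\cdot\nabla U_0\,d\nu'-\tilde\Lambda\int_\cE\div\theta .
\]
Each term is bounded by $C\|\nabla\theta\|_{L^\infty}\capa(\cE)$. Both assertions now follow from \eqref{eq:capacity} by scaling back, since $q\rho^d\int_{B_1}\tilde F^p=q^{1-p}\int_BF^p$ and $q\ge1$.
\end{proof}

The opposite situation, in which $\Omega$ fills only a small part of a ball, is simpler. Let
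\[
d\mu=\chi_\Omega\,(1+|\nabla u|^2+|\nabla y|^2)\,dx .
\]

\begin{lemma}[Islands]
\label{lem-islands}
For every $\varsigma>0$ there is a $\delta_2\in(0,1)$ with the following property. If $B$ is a ball of radius $\rho\le1$ with $\mu(B)\le\delta_2|B|$, then
\[
\mu(\tfrac14B)\le C\int_BF^p+\varsigma\,|\Omega\cap B| ,
\]
where $C$ does not depend on $\varsigma$.
\end{lemma}

\begin{proof}
Rescale with $a=b=\rho$, so that $q=1$, $|\tilde f|+|\tilde g|\le C$ and $\tilde\Lambda\ge\Lambda/2$. We write $o(1)$ for quantities which tend to zero uniformly as $\delta_2\to0$. We may assume that $\|\tilde F\|_{L^p(B_1)}$ is smaller than a fixed small constant, since otherwise the assertion is trivial.

The functions $U$ and $Y$ vanish on half of $B_1$, so Poincar\'e's inequality gives $\|U\|_1+\|Y\|_1=o(1)$. The mean value inequality on small balls improves this to $\sup_{B_{3/4}}(|U|+|Y|)=o(1)$. Caccioppoli's inequality $\int_{B_{1/2}}|\nabla U|^2\le C\int_{B_{3/4}}(U^2+|U|)$, its analogue for $Y$, and the Cauchy--Schwarz inequality yield
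\begin{equation}
\int_{B_{1/2}}\Phi\le o(1)\,|O\cap B_1|,\qquad\Phi=|\nabla U|^2+|\nabla Y|^2+|\nabla U|+|\nabla Y| .
\label{eq:Phi}
\end{equation}

By \eqref{eq:scaled}, $\tilde\Lambda\nabla\chi_O=\div P_1-P_0$ in $B_{1/2}$, where
\[
P_1=\tilde F_1-K(U,Y),\qquad P_0=\tilde F_0-\tilde f\nabla Y-\tilde g\nabla U .
\]
Set $P_0$ and $P_1$ equal to zero outside $B_{1/2}$, and let $\Delta^{-1}$ be convolution with the fundamental solution. Then
\[
\tilde\Lambda\chi_O=\Delta^{-1}(\div\div P_1-\div P_0)+h\quad\text{in }B_{1/2}
\]
with a harmonic function $h$. Testing with a fixed radial mollifier shows that
\[
|h|\le C\big(|O\cap B_1|+\|P_0\|_{L^1}+\|P_1\|_{L^1}\big)\le\tilde\Lambda/2\quad\text{in }B_{1/4}.
\]
The potential is therefore at least $\Lambda/4$ on $O\cap B_{1/4}$. On $B_{1/2}$, the operators $\Delta^{-1}\div\div$ and $\Delta^{-1}\div$ are bounded in $L^p$ and of weak type $(1,1)$ \cite[Ch.~II, V]{Ste}. We use the first property for $\tilde F_0,\tilde F_1$ and the second for the remaining terms, first for the mollified identity and then in the limit. This gives
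\[
|O\cap B_{1/4}|\le C\int_{B_1}\tilde F^p+C\int_{B_{1/2}}\Phi .
\]
Together with \eqref{eq:Phi}, the assertion follows.
\end{proof}

\section{Reliability of the shape tensor distance}
\label{sec-proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
It suffices to show that
\begin{equation}
E^2\le C\eta^p
\label{eq:goal}
\end{equation}
whenever $\err(\Omega)$ is small. Indeed, we then have $E\le1$ and $E^{1+1/p}\le E^{2/p}\le C\eta$. Both estimates of the theorem follow from Lemma \ref{lem-linear} and the definition of $E$.

Suppose that \eqref{eq:goal} fails. Then there is a sequence of admissible pairs $(\Omega,\beta)$ with $\err(\Omega)\to0$, $E>0$ and $\eta^p=o(E^2)$. We omit the index, and $o(\cdot)$ refers to this sequence. Since $E\to0$ and $p\le2$, we have $\eta=o(E)$. Lemma \ref{lem-coercive} gives $|\beta|\le CE$, so the results of Section \ref{sec-holes} apply. By Lemma \ref{lem-linear} and interpolation with \eqref{eq:VW},
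\begin{equation}
\|u-u_*\|_{L^1(\R^d)}+\|V\|_{L^2(\Omega_*)}=o(E).
\label{eq:small}
\end{equation}
Note also that $\mu(\mathcal A)\le C|\Omega\cap\mathcal A|+CE^2$ for every measurable set $\mathcal A$. We will derive contradictory bounds for $J'_\beta(\Omega)[\bar uX]$.

\emph{Step 1: The error concentrates on $\Gamma$.}
We claim that, for every fixed $s>0$,
\begin{equation}
\int_{\{|\bar u|\ge s\}}\big(e^2+\chi_\Omega|\nabla v|^2\big)=o(E^2).
\label{eq:concentration}
\end{equation}
Cover $\{\bar u\ge s\}$ by finitely many balls $\frac14B$ with $B\subset\Omega_*$, and let $a$ and $b$ be the values of $u_*$ and $y_*$ at the centers. These values are positive by (A2). If the balls are small enough, then Lemma \ref{lem-holes} eventually applies to all of them. The function $u+u_1-u_*$ is harmonic in $\frac12B$, and $\|u_1\|_{H^1(\frac12B)}=o(E)$. By \eqref{eq:small} and interior estimates, $\|u-u_*\|_{H^1(\frac14B)}=o(E)$.

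Next cover $\{\bar u\le-s\}$ by balls $\frac14B$ of a fixed radius, such that the balls $B$ have bounded overlap and lie in $\{\bar u\le-s/2\}$. By \eqref{eq:chebyshev}, $\mu(\{\bar u\le-s/2\})\le C_sE^2\to0$. For every $\varsigma>0$, Lemma \ref{lem-islands} thus eventually applies to all these balls, and
\[
\mu(\{\bar u\le-s\})\le C\eta^p+C_s\,\varsigma E^2 .
\]
As $\varsigma$ is arbitrary, \eqref{eq:concentration} is proved.

\emph{Step 2: The lower bound.}
By Lemma \ref{lem-basic}, $e\le3s+o(1)$ on $\{|\bar u|<s\}$. We split this set into its parts in $G$, in $D$ and outside $\Omega\cup\hat\Omega$. With \eqref{eq:geometry} this gives
\[
\int_{\{|\bar u|<s\}}e^2\le C\|V\|_{L^2(\Omega_*)}^2+C(3s+o(1))^2E^2+CsE^2 .
\]
Since $s$ is arbitrary, \eqref{eq:small} and \eqref{eq:concentration} imply $E_0=o(E)$. In the same way, $|\{|\bar u|<s\}|\le Cs$ for small $s$ and \eqref{eq:concentration} imply $\|v\|_{W^{1,1}(\Omega)}=o(E)$. Hence
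\[
\beta\,(1,\div(\bar uX))=-\beta\,(1,\div(vX))=o(E^2).
\]
The matrix $A$ of Lemma \ref{lem-coercive} is uniformly positive definite on $\{|\bar u|<s\}$ for some fixed $s>0$. From \eqref{eq:coercive} and \eqref{eq:concentration} we conclude that
\begin{equation}
J'_\beta(\Omega)[\bar uX]\ge cE^2-o(E^2).
\label{eq:lower}
\end{equation}

\emph{Step 3: The upper bound.}
Let $v^\sharp$ be the composition of the Stein extension of $V|_{\Omega_*}$ with $\Psi$. Then $v^\sharp=\hat v$ in $\hat\Omega$, $\|v^\sharp\|_{W^{1,\infty}(\R^d)}\le C$ and $\|v^\sharp\|_{H^1(\R^d)}\le CE$. The bounded Lipschitz function $\bar u+v^\sharp$ vanishes on $\partial\hat\Omega$.

For a large constant $L$, choose a Whitney covering of $\R^d\setminus\partial\hat\Omega$ by balls $B^i$ with centers $x_i$, radii
\[
\rho_i=\min\big(1,\dist(x_i,\partial\hat\Omega)\big)/L
\]
and bounded overlap, together with a partition of unity $\pi_i\in C_c^\infty(\frac14B^i)$ with $|\nabla\pi_i|\le C/\rho_i$. Then
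\begin{equation}
\bar uX=-v^\sharp X+\sum_i\theta_i,\qquad\theta_i=\pi_i\,(\bar u+v^\sharp)X,\qquad\|\theta_i\|_{W^{1,\infty}}\le CL .
\label{eq:decomposition}
\end{equation}
Every subseries is a Lipschitz field with compact support. By dominated convergence, $J'_\beta(\Omega)$ may be applied to it term by term. Let $\varsigma>0$, and take $\delta_2$ from Lemma \ref{lem-islands}. We call $B^i$ \emph{bad} if
\[
|B^i\cap D|+\mu(B^i\cap D)>\delta_2|B^i| ,
\]
and \emph{good} otherwise.

A good ball inside $\hat\Omega$ contains a point $x'\in G$. By Lemma \ref{lem-lipschitz}(a) and (b), the numbers $a=u(x')$ and $b=y(x')$ are at least $cL\rho_i$. The bound for the maximal function at $x'$ and Poincar\'e's inequality on dyadic balls around $x'$ give
\[
\fint_{B^i}\big(|u-a|^2+|y-b|^2\big)\le C\rho_i^2 .
\]
These constants do not depend on $L$ or $\varsigma$. We fix $L$ so large that Lemma \ref{lem-holes} applies, and obtain
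\[
|J'_\beta(\Omega)[\theta_i]|\le C\int_{B^i}F^p .
\]

For a good ball outside $\hat\Omega$ we have $\Omega\cap B^i\subset D$. Lemma \ref{lem-islands} therefore gives
\[
|J'_\beta(\Omega)[\theta_i]|\le C\mu(\tfrac14B^i)\le C\int_{B^i}F^p+C\varsigma\,|D\cap B^i| .
\]

Since $|D|+\mu(D)\le CE^2$, the bad balls have total volume at most $CE^2/\delta_2$. As $p^*\ge2$, the field $\theta^\flat=-v^\sharp X+\sum_{\rm bad}\theta_i$ satisfies $\|\theta^\flat\|^{p^*}_{W^{1,p^*}(\R^d)}\le CE^2/\delta_2$. For this field we use the definition \eqref{eq:etahat} of $\eta$ directly. Summing all contributions in \eqref{eq:decomposition}, we get
\[
J'_\beta(\Omega)[\bar uX]\le C\eta\,(E^2/\delta_2)^{1/p^*}+C\eta^p+C\varsigma E^2=C\varsigma E^2+o(E^2),
\]
because $\eta=o(E^{2/p})$. For small $\varsigma$ this contradicts \eqref{eq:lower}.
\end{proof}

\section{Examples and limits of the error estimate}
\label{sec-examples}

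We denote the Dirichlet-to-Neumann operator of $\Omega_*$ by $\mathsf N$. Upper bounds for $\eta_p$ are obtained as follows. If $J'(\Omega)[\theta]=(S,\varepsilon(\theta))$ for all $\theta$ with a symmetric tensor $S$, then the last two terms in \eqref{eq:eta} vanish and $T=K(u_\Omega,y_\Omega)-S$ is admissible. Hence $\eta_p(\Omega)\le\|S\|_{L^p(\Omega)}$. Definition \eqref{eq:eta} and this bound also make sense for $p=1$.

\medskip
\noindent{\bf Example 1 (Torsion of a ball).}
Let $f=d$, $j(u)=1-du$ and $\cB=\{0\}$, so that $y_\Omega=u_\Omega$. For $\Omega_*=B_1$ we have $u_*=(1-|x|^2)/2$, $\Lambda=1$ and $\cL=2(\mathsf N-1)$. The kernel of $\cL$ consists of the linear functions. Thus (A1)--(A3) hold with $\phi_i=\partial_ie^{-|x|^2}$, $i=1,\dots,d$. The side conditions only fix the position of $\Omega$, and they are satisfied by every set with $\Omega=-\Omega$. Theorem \ref{thm-main} applies although $\cL$ is indefinite.

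For $\Omega=B_{1+t}$ we can take $S=(1-(1+t)^2)I$. So $\eta_p(\Omega)\le Ct$, while $\err(\Omega)\ge ct$. The exponent $1$ in \eqref{eq:main1} therefore cannot be increased.

For $\Omega=B_1\cup B_t(x_0)\cup B_t(-x_0)$ with $|x_0|=2$ we can take $S=(1-t^2)\chi_{\Omega\setminus B_1}I$. So $\eta_p(\Omega)^p\le Ct^d$, while $J(\Omega)-J(B_1)\ge ct^d$ for small $t$. The exponent $p$ in \eqref{eq:main2} cannot be increased either.

\medskip
\noindent{\bf Example 1; continued (Failure for $p=1$).}
Let $d=2$ and $\Omega=\{t<r<R\}$ with $r=|x|$. Then
\[
u_\Omega=\frac{R^2-r^2}2+a\log\frac rR,\qquad a=\frac{R^2-t^2}{2\log(R/t)} .
\]
For small $t$, choose $R\in(1,2)$ such that $R-a/R=1$. As $t\to0$, we have $R-1\sim a\sim1/(2\log(1/t))$ and $\err(\Omega)\to0$. The boundary density $1-|\nabla u_\Omega|^2$ of the shape derivative vanishes on the outer circle. On the inner circle it equals $g_t=1-(a/t-t)^2$. With $s(r)=g_t\,(2-r/t)^+$ and the polar unit vectors $e_r,e_\vartheta$, the symmetric tensor
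\[
S=s\,e_r\otimes e_r+(rs)'\,e_\vartheta\otimes e_\vartheta
\]
is divergence-free and has exactly these normal traces. Thus it represents $J'(\Omega)$, and
\[
\eta_1(\Omega)\le C|g_t|\,t^2\le Ca^2 .
\]
On the other hand, $|\Omega\triangle B_1|\ge ca$ and $J(\Omega)-J(B_1)=\pi a+O(a^2)$. Both \eqref{eq:main1} and \eqref{eq:main2} fail for $p=1$.

\medskip
\noindent{\bf Example 2 (Disks of prescribed area).}
Consider the data of \cite[Examples 1 and 3]{HetSta}: $d=2$, $j(u)=u/2$, $f=-1/2$ in $B_1$ and $f=1/2$ outside. Let $\Omega_*=B_R$ with $1<R<\sqrt2$, and prescribe the area. We have $\partial_ry_*=r/4$, while $\partial_ru_*=r/4$ for $r<1$ and $\partial_ru_*=(2-r^2)/(4r)$ for $r>1$. Hence $u_*$ and $y_*$ are negative in $B_R$, and
\[
\Lambda=\frac{2-R^2}{16}>0,\qquad\cL=2\Lambda\,\mathsf N+\frac R8 .
\]
This operator is positive definite, so (A1)--(A3) hold with the area as the only side condition. Theorem \ref{thm-main} applies for every $p\in(1,2]$, including the value $p=1.1$ used in the computations of \cite{HetSta}.

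The unconstrained optimum $\Omega_*=B_{\sqrt2}$ satisfies (A2) and (A3), but it has $\Lambda=0$. Here no estimate of $|\Omega\triangle\Omega_*|$ by $\eta_p(\Omega)$ is possible in the class $\cS$. To see this, let $\Omega$ be the union of $\Omega_*$ and disks of radius $t$, all with disjoint closures, where the total area of the small disks is fixed and arbitrarily small. On the small circles $\partial_nu_\Omega\,\partial_ny_\Omega=-t^2/16$, so we can take $S=\frac{t^2}{16}\chi_{\Omega\setminus\Omega_*}I$. As $t\to0$, we have $\eta_p(\Omega)\to0$ and $u_\Omega\to u_*$ in $L^1$, whereas $|\Omega\triangle\Omega_*|$ stays constant. The condition $\Lambda\ne0$ in (A1) can therefore not be dropped.

\end{document}
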